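# The Price of Cross Monotonicity in Max-Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Mei, Yang and Cao (2025) designed a mechanism for max-flow games with private capacities that is truthful (DSIC), strongly individually rational (SIR), split-proof (SP), merge-proof (MP) and cross monotone (CM). We study how close to the core such a mechanism can be. Consider acyclic networks, with parallel edges allowed, of depth at most $L\ge 3$, in which each inner node has at most $\Delta\ge1$ inner in-neighbors and at most $\Delta$ inner out-neighbors. Let $D=\sum_{j=1}^{L}\Delta^{\min\{j-1,L-j\}}$. We show that no efficient CM mechanism guarantees every coalition more than a $1/D$ fraction of its value on all these networks. We then give a polynomial-time mechanism that has all five properties and guarantees $1/(D+1)$. Without CM, the other four properties are compatible with a guarantee of $1/(L+1)$ for every $\Delta$. For $\Delta\geq2$, CM therefore makes the worst-case loss exponential in the depth. Already at depth three, it forces a guarantee of $O(|V|^{-1/3})$.

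## 1 Introduction

In a max-flow game, each edge of a network belongs to a player, and a coalition earns as much as it can transport through its own edges. The core of this game is nonempty (Kalai and Zemel, 1982). When capacities are public, the revenue can therefore be divided so that no coalition wants to leave.

Huang et al. (2025) considered private capacities. They showed that truthfulness rules out core allocations, and they proposed five properties in place of the core. One of these, cross monotonicity, says that nobody is hurt when another player contributes useful capacity. Their minimal-cut (MC) mechanism has all five properties, but they noted that coalitions may want to leave it.

This paper asks how far that weakness can be repaired. We call a mechanism *$\alpha$-stable* if it always pays every coalition at least $\alpha$ times its value. We look for the largest $\alpha$ that is compatible with the five properties.

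### 1.1 Main results

The answer depends on the depth $L$ of the network and on its degree $\Delta$, which ignores the source, the sink and parallel copies of edges. Define

$$D=D(L,\Delta)=\sum_{j=1}^{L}\Delta^{\min\{j-1,\,L-j\}}=\sum_{0\le j<\lceil L/2\rceil}\Delta^j+\sum_{0\le j<\lfloor L/2\rfloor}\Delta^j .$$

For example, $D(3,\Delta)=\Delta+2$ and $D(2h+1,2)=3\cdot 2^h-2$.

Our main result is an impossibility theorem. For every $L\ge3$ and $\Delta\ge1$, no CM mechanism is better than $1/D$-stable on all networks of depth at most $L$ and degree at most $\Delta$ (Theorem 1). The proof uses only efficiency and CM, so giving up the other four properties does not help.

The bound is nearly exact. Our *floor mechanism* has all five properties, runs in polynomial time and is $1/(D+1)$-stable (Theorem 2). The best attainable value of $1/\alpha$ thus lies between $D$ and $D+1$. The MC mechanism, in contrast, has no positive guarantee even at depth two (Example 1).

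The exponential loss comes from CM. The other four properties can be combined with $1/(L+1)$-stability, whatever the degree (Proposition 1). At depth three this is $1/4$, whereas CM allows only $O(|V|^{-1/3})$ in the worst case (Corollary 1). Table 1 summarizes the results.

**Table 1: Worst-case stability for depth at most $L\geq 3$ and degree at most $\Delta\geq 1$**

| | DSIC, SIR, SP, MP | CM | Stability |
|---|---|---|---|
| MC mechanism | ✓ | ✓ | no positive guarantee |
| Proposition 1 | ✓ | × | at least $1/(L+1)$ |
| Floor mechanism | ✓ | ✓ | at least $1/(D+1)$ |
| Any CM mechanism | not required | ✓ | at most $1/D$ |

### 1.2 Literature review

The model and the five properties are due to Huang et al. (2025). Other recent work on flow games takes capacities as known. Gangam et al. (2024) studied equitable core allocations, Lu et al. (2026) studied the least core and the nucleolus with public arcs, and Xiao et al. (2026) characterized convexity. We know of no earlier bound on the core approximation permitted by the five properties.

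The conflict between monotonicity and the exact core is classical (Young, 1985), and the multiplicative relaxation of the core is due to Faigle and Kern (1993). The closest impossibility results are those of Immorlica et al. (2005) for cross-monotonic sharing schemes in combinatorial games. Following the population monotonicity of Sprumont (1990), their condition compares any two nested sets of players, and they measure the loss in budget balance. CM constrains only those capacity increases that raise the flow one for one. Our lower bound must therefore be built entirely from such steps.

Kumabe and Yoshida (2024) studied approximate core allocations that are Lipschitz in the input, for matching and spanning tree games. They observed that a small change at the ends of a long path can move the entire core. Our construction also uses long alternating paths, but it combines many of them to rule out approximate cores as well.

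We borrow several tools. Lattice vectors in convex position were used to force unique paths by Hesse (2003) and by Coppersmith and Elkin (2006). Decomposing a graph into rigid matchings is in the spirit of Ruzsa and Szemerédi (1978). Our mechanism uses lexicographic flows (Megiddo, 1974) and nested minimum cuts (Gallo et al., 1989), and we prove the facts about them that we need.

## 2 Preliminaries

### 2.1 Model

**Max-flow game.** A network is an acyclic directed multigraph $G=(V,E)$ with a source $s$ and a sink $t$, in which every edge lies on an $s$-$t$ path. The other nodes are *inner*. Each edge $i$ is a player and reports a capacity $c_i>0$. For $S\subseteq E$, let $v_c(S)$ be the max-flow value using only $S$, and let $F(c)=v_c(E)$. By a cut we mean the set of edges leaving a node set that contains $s$ but not $t$. For a vector $x$, we write $x(S)=\sum_{i\in S}x_i$.

**Depth and degree.** A *bundle* is the set of all edges with a given tail and head. The *depth* of $G$ is the largest number of edges on an $s$-$t$ path. Its *degree* is at most $\Delta$ if every inner node has at most $\Delta$ inner in-neighbors and at most $\Delta$ inner out-neighbors. Let $\mathcal N(L,\Delta)$ be the class of networks of depth at most $L$ and degree at most $\Delta$. This class is closed under splitting and merging parallel edges.

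**Mechanism design.** On each network, a mechanism maps $c\in\mathbb R_{++}^E$ to payoffs $\phi(c)\in\mathbb R^E$. All mechanisms are efficient: $\phi(c)(E)=F(c)$. Players can under-report but cannot over-report. The five properties are as follows.

- **DSIC:** $\phi_i(c)$ is nondecreasing in $c_i$.
- **SIR:** $\phi_i(c)\ge v_c(\{i\})$ and $\phi_i(c)>0$ for all $i$.
- **SP:** Splitting an edge into two parallel edges of the same total capacity does not raise its total payoff.
- **MP:** Merging two parallel edges does not raise their total payoff.
- **CM:** If raising $c_i$ by $\delta>0$ raises $F$ by $\delta$, then no player $j\neq i$ loses.

This is the form of CM that Huang et al. (2025, Section 4.3) prove for the MC mechanism, in which $c_i$ stays at or below its critical value. Our lower bound also applies to any stronger form.

**Definition 1.** For $\alpha>0$, a mechanism is *$\alpha$-stable* on $G$ if $\phi(c)(S)\ge\alpha\,v_c(S)$ for all $c$ and all $S\subseteq E$.

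Core selection is the case $\alpha=1$. Taking singletons shows that an $\alpha$-stable mechanism never pays a negative amount.

**Example 1 (The MC mechanism is not stable).** On a network without $s$-$t$ edges, the MC mechanism divides $F$ equally among the inclusion-minimal cuts, and divides each part in proportion to capacity. Take $r$ routes $s\to w_j\to t$. The first bundle of each route has one unit edge, and the second has $m$ unit edges. There are $2^r$ minimal cuts.

A coalition with one edge from every bundle has value $r=F$. It holds $r$ edges of each minimal cut, and all but one of these cuts have capacity at least $m$. It therefore receives at most $(2^{-r}+r/m)F$, which can be an arbitrarily small fraction of its value.

### 2.2 Stability without CM

Both of our mechanisms are *bundle mechanisms*, in the following sense. As in the MC mechanism, each $s$-$t$ edge receives its capacity and is removed. If edges remain, let $F$ now denote the max-flow value of the remaining network, and let $C_e$ be the total capacity of bundle $e$. We divide $F$ into bundle payoffs $\Phi_e$ that depend only on the graph of bundles and on $C$. An edge $i\in e$ receives $\Phi_e c_i/C_e$.

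**Lemma 1.** *Suppose that every $\Phi_e$ is positive and nondecreasing in $C_e$. Suppose also that, for some $\beta\in(0,1]$, we have $\Phi_e\ge\beta C_e$ whenever $e$ lies in a minimum cut of the remaining network. Then the bundle mechanism is DSIC, SIR, SP, MP and $\beta$-stable.*

*Proof.* Both $\Phi_e$ and $c_i/C_e$ are nondecreasing in $c_i$, which gives DSIC. Only $s$-$t$ edges have a positive stand-alone value, which gives SIR. Splitting and merging change neither $C$ nor the combined share of the edges involved, which gives SP and MP.

Let $M$ consist of the $s$-$t$ edges and a minimum cut of the remaining network. Every coalition $S$ satisfies $\phi(c)(S)\ge\beta\,c(S\cap M)\ge\beta\,v_c(S)$. ∎

The next mechanism mixes equal division with the equal allocation of non-separable contributions (see Moulin, 1985).

**Proposition 1.** *On networks of depth at most $L$, there is a mechanism that is DSIC, SIR, SP, MP and $1/(L+1)$-stable.*

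*Proof.* Let the remaining network have $n$ bundles, and let $F_{-e}$ be its max-flow value without $e$. Put $\mu_e=F-F_{-e}$ and $\beta=1/(L+1)$, and pay

$$\Phi_e=\beta\mu_e+\frac{F-\beta\sum_{e'}\mu_{e'}}{n}=\frac Fn+\frac\beta n\sum_{e'}F_{-e'}-\beta F_{-e}.$$

Every maximum flow $f$ satisfies $\mu_e\le f_e$ and $\sum_e f_e\le LF$. The first expression therefore gives $\Phi_e>\beta\mu_e\geq0$, and $\mu_e=C_e$ on a minimum cut. The second expression is nondecreasing in $C_e$, since $F_{-e}$ does not depend on $C_e$. Lemma 1 applies. ∎

## 3 A Lower Bound from Cross Monotonicity

The proof has two parts. We first show that a stable CM mechanism must pay almost $\alpha$ per unit of capacity on suitable minimum cuts. We then build a network in which small changes near the sink force one routing after another. CM limits how fast money can move between these routings, so the mechanism must in effect pay for all of them at once.

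### 3.1 Payoffs on minimum cuts

We use the following observation repeatedly. If an edge of a minimum cut is lowered by $\delta$, then that cut stays minimum and $F$ falls by exactly $\delta$. Under CM, no other player gains from this change.

**Lemma 2.** *Let $\phi$ be CM and $\alpha$-stable on $G$, and let $M$ be a minimum cut at $c$. Let $P$ be an $s$-$t$ path of bundles, each consisting of $m$ edges of capacity at least $1$. If exactly one bundle of $P$ lies in $M$, then every edge $i$ of that bundle satisfies*

$$\phi_i(c)\ge\alpha-c_i/m .$$

*Proof.* Lower the edges of $M\setminus\{i\}$, one at a time, to a small $\eta>0$, and call the result $c'$. By the observation, $\phi_i(c')\le\phi_i(c)$ and $F(c')\le c_i+\eta|M|$.

The other bundles of $P$ are unchanged. Choose from each of them an edge with the lowest payoff at $c'$. Payoffs are nonnegative and sum to $F(c')$, so the chosen edges receive at most $F(c')/m$ in total. Together with $i$, they form a coalition of value at least $1$. Hence

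$$\alpha\le\phi_i(c')+F(c')/m\le\phi_i(c)+(c_i+\eta|M|)/m .$$

Let $\eta\to0$. ∎

### 3.2 Construction

Fix integers $L\ge3$ and $\Delta,q,m\ge1$. Put

$$h=\lfloor (L-1)/2\rfloor,\qquad h'=L-1-h\in\{h,h+1\},\qquad k=\Delta^h .$$

For $a\in\{0,\dots,k-1\}$ and $0\le j\le h$, let $z_a=(a,a^2)$ and $[a]_j=\lfloor a/\Delta^{h-j}\rfloor$. Thus $[a]_j$ takes $\Delta^j$ values and records the first $j$ base-$\Delta$ digits of $a$. Define

$$U=\{0,\dots,qk-1\}\times\{0,\dots,qk^2-1\},\qquad W_a=U+z_a,\qquad W=\bigcup_{a}W_a .$$

We have

$$|W|\le(qk+k)(qk^2+k^2)=(1+1/q)^2|U|. \tag{1}$$

Both coordinates of $z_a$ increase with $a$, and $U$ is a box. Hence

$$\text{for each } w\in W,\text{ the indices } a \text{ with } w\in W_a \text{ are consecutive.} \tag{2}$$

For each $u\in U$ and each $a$, let $P_{u,a}$ be the path

$$s\to x_0\to\cdots\to x_{h'-1}\to y_{h-1}\to\cdots\to y_0\to t,$$

where

$$x_j=(\mathrm{out},u,j,[a]_j),\qquad y_j=(\mathrm{in},u+z_a,j,[a]_j).$$

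Take the union of these paths, identifying nodes with the same name. The $x$-nodes with label $u$ form an out-tree, and the $y$-nodes with label $w$ form an in-tree. The step $x_{h'-1}\to y_{h-1}$ of $P_{u,a}$ is a *crossing of type $a$*. For each $w\in W$, add a *feeder* from $s$ to the root $(\mathrm{in},w,0,0)$. Finally, make every link a bundle of $m$ parallel edges.

Call the resulting network $G(L,\Delta,q,m)$. It has depth $L$. Consecutive prefixes of $a$ differ by one digit, so its degree is at most $\Delta$. For $L=3$, each tree is a single node, and the inner nodes form the bipartite graph that joins each $u$ to $u+z_0,\dots,u+z_{k-1}$.

We next count the bundles. The $j$-th bundle of $P_{u,a}$ determines $(u,[a]_{j-1})$ if $j\le h+1$, and it determines $(u+z_a,[a]_{L-j})$ if $j\ge h+2$. Fix one $a$ for each value of the relevant prefix and let $u$ vary. This gives $\Delta^{\min\{j-1,L-j\}}|U|$ different bundles in position $j$. Summing over $j$, we see that

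$$\text{the network has at least } mD|U| \text{ edges outside the feeders.} \tag{3}$$

**Capacities.** Fix $\varepsilon>0$. For $A\subseteq W$, define $c[A]$ as follows.

- Each feeder edge has capacity $\varepsilon$.
- Each edge from $(\mathrm{in},w,0,0)$ to $t$, called a *sink edge of $w$*, has capacity $1+\varepsilon$ if $w\in A$ and $\varepsilon$ otherwise.
- Every other edge has capacity $1$.

The feeders serve only to keep all capacities positive.

**Lemma 3.** *At $c[W_a]$, the sink edges form a minimum cut. Moreover, for every $u_0\in U$ and every bundle $e$ of $P=P_{u_0,a}$, some minimum cut contains $e$ and no other bundle of $P$.*

*Proof.* For fixed $a$, the paths $P_{u,a}$ share no inner node. Send $m$ units along each of them, and send $\varepsilon m$ units through each feeder and on to $t$. This flow $f$ is feasible, and it saturates every edge that leaves $s$ or enters $t$. The first claim follows.

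For the second claim, let $p(\xi_1,\xi_2)=\xi_2-2a\xi_1$. This function is linear and satisfies

$$p(z_b)-p(z_a)=(b-a)^2 .$$

Give the $x$-nodes with label $u$ the *height* $p(u+z_a)$, and give the $y$-nodes with label $w$ the height $p(w)$. Tree bundles and crossings of type $a$ preserve height. Every other crossing strictly increases it. In particular, all inner nodes of $P$ have the same height $\pi$.

Let $X$ consist of

- the nodes of $P$ from $s$ up to the tail of $e$;
- all inner nodes of height greater than $\pi$;
- all $x$-nodes with label $u_0$ that are not on $P$.

The only bundle of $P$ that leaves $X$ is $e$. We show that $X$ defines a minimum cut.

*No flow enters $X$.* For $u\ne u_0$, the inner nodes of $P_{u,a}$ lie all inside or all outside $X$, according to their common height. The path $P$ meets $X$ in an initial segment. A feeder path has only one inner node. So none of the paths used by $f$ enters $X$ from outside.

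*Every bundle leaving $X$ is saturated.* This is clear for bundles incident with $s$ or $t$, and for $e$. It suffices to show that no other bundle leaves $X$. Consider a bundle that joins two inner nodes, is not on $P$, and has its tail in $X$.

- If the tail has height greater than $\pi$, so does the head.
- If the tail is an $x$-node with label $u_0$, there are two possibilities. A tree bundle off $P$ leads to an $x$-node with label $u_0$ off $P$. A crossing off $P$ has type $b\ne a$ and leads to a height greater than $\pi$.
- The tail cannot be a $y$-node of $P$, since the only bundle leaving such a node is on $P$.

In each case the head is in $X$. Hence the capacity of the cut equals the value of $f$. ∎

### 3.3 The bound

**Theorem 1.** *Let $L\ge3$ and $\Delta,q,m\ge1$ be integers. If a mechanism is CM and $\alpha$-stable on $G(L,\Delta,q,m)$, then*

$$\alpha\le\frac{(1+1/q)^2}{D(L,\Delta)}+\frac1m .$$

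*Consequently, no CM mechanism is $\alpha$-stable on all of $\mathcal N(L,\Delta)$ for any $\alpha>1/D(L,\Delta)$.*

*Proof.* Put $W_{-1}=\emptyset$, and write $\phi^a=\phi(c[W_a])$ for $-1\le a\le k-1$. For $a\geq 0$, let $E_a$ be the set of edges in the bundles of the paths $P_{u,a}$, $u\in U$. By Lemmas 2 and 3,

$$\phi_i^a\ge\alpha':=\alpha-\frac{1+\varepsilon}{m}\qquad\text{for all } i\in E_a. \tag{4}$$

Let $Y_a$ be the set of non-feeder edges outside $E_0\cup\dots\cup E_{a-1}$. Then $Y_0$ contains all non-feeder edges, $Y_k=\emptyset$, and $Y_a\setminus Y_{a+1}\subseteq E_a$. We track the total payoff of $Y_a$ while moving from $c[W_{a-1}]$ to $c[W_a]$ in two phases.

**Lowering.** First lower the sink edges of all $w\in W_{a-1}\setminus W_a$ by $1$, one edge at a time. This phase is empty for $a=0$. By Lemma 3, each step lowers an edge of a minimum cut, so no other player gains. The lowered edges lie in $E_{a-1}$ and hence outside $Y_a$. Therefore the payoff of $Y_a$ does not increase.

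**Raising.** Next raise the sink edges of all $w\in W_a\setminus W_{a-1}$ by $1$, one edge at a time. Read backwards from $c[W_a]$, these steps lower edges of a minimum cut. Each step therefore raises $F$ by exactly $1$, and CM applies.

By (2), such a $w$ lies in none of $W_0,\dots,W_{a-1}$, so its sink edges belong to $Y_a$. Hence no player outside $Y_a$ loses. By efficiency, each step raises the payoff of $Y_a$ by at most $1$.

Combining the two phases with (4), we obtain

$$\phi^a(Y_{a+1})+\alpha'\,|Y_a\setminus Y_{a+1}|\;\le\;\phi^a(Y_a)\;\le\;\phi^{a-1}(Y_a)+m\,|W_a\setminus W_{a-1}| .$$

Now sum over $a=0,\dots,k-1$. By (2), the sets $W_a\setminus W_{a-1}$ partition $W$. Also $\phi^{-1}(Y_0)\le F(c[\emptyset])\leq\varepsilon m|W|$. The sum telescopes to

$$\alpha'\,|Y_0|\le(1+\varepsilon)\,m\,|W| .$$

By (1) and (3), this gives $\alpha'\le(1+\varepsilon)(1+1/q)^2/D$. Letting $\varepsilon\to0$ proves the first statement. Letting $q,m\to\infty$ proves the second. ∎

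The construction is small enough to give a polynomial bound in the size of the network.

**Corollary 1.** *For every integer $\Delta\ge1$, there is a network of depth three, with at most $5\Delta^3+2$ nodes and $10\Delta^5$ players, on which no CM mechanism is $5/\Delta$-stable. On this family, a CM mechanism can therefore guarantee only $O(|V|^{-1/3})$, and only $O(|E|^{-1/5})$.*

*Proof.* Take $L=3$, $q=1$ and $m=\Delta$. Then $|U|=\Delta^3$ and $|W|\le4\Delta^3$. There are $|U|+|W|+2$ nodes and $m\big((\Delta+1)|U|+2|W|\big)\le10\Delta^5$ edges. Theorem 1 gives $\alpha\le4/(\Delta+2)+1/\Delta<5/\Delta$. ∎

## 4 Floor-based Mechanism

The proof of Theorem 1 suggests what a good mechanism must do. Whenever a unit of flow is admitted at the source or the sink, it should set money aside for all nearby edges that may later have to carry that unit. We now show that this is enough.

### 4.1 Definition

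We define a bundle mechanism, so assume that the $s$-$t$ edges have been paid and removed. Let $\ell\ge2$ be the depth of the remaining network. A *source bundle* leaves $s$, and a *sink bundle* enters $t$.

Fix an order $\sigma_1,\dots,\sigma_n$ of the source bundles that depends only on their heads. Let $r_j$ be the max-flow value of the *$j$-th prefix network*, in which $\sigma_{j+1},\dots,\sigma_n$ are deleted. Put $r_0=0$ and

$$g(\sigma_j)=r_j-r_{j-1}.$$

Define $g$ on the sink bundles in the same way. On each side, the values of $g$ are nonnegative and sum to $F$.

A bundle is *early* if it is not a sink bundle and every path from $s$ that ends with it has at most $\lceil\ell/2\rceil$ bundles. Otherwise it is *late*. For an early bundle $e$, let $A(e)$ be the set of source bundles that lie on a common $s$-$t$ path with $e$. For a late bundle $e$, let $A(e)$ be the set of sink bundles that lie on a common $s$-$t$ path with $e$. Define the *load*

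$$K=\max_{\text{source bundles }\sigma}|\{e:\sigma\in A(e)\}|+\max_{\text{sink bundles }\tau}|\{e:\tau\in A(e)\}| .$$

**Definition 2 (Floor Mechanism).** Let $\beta=1/(K+1)$, and give each bundle the *floor*

$$\psi_e=\min\Big\{C_e,\ \sum_{\sigma\in A(e)}g(\sigma)\Big\}.$$

Bundle $e$ receives

$$\Phi_e=\max\{\beta\psi_e,\ \lambda C_e\},$$

where $\lambda>0$ is chosen so that $\sum_e\Phi_e=F$.

To see that $\lambda$ is well defined, let $H(\theta)=\sum_e\max\{\beta\psi_e,\theta C_e\}$ for $\theta\ge0$. This function is continuous, convex, nondecreasing and unbounded, and $H(0)\le\beta KF<F$. So $H(\lambda)=F$ has a unique solution, this solution is positive, and

$$H(\theta)\le F\iff\theta\le\lambda. \tag{5}$$

Let $Z=\sum_eC_e$. Since $\psi_e\le C_e$, we have $H(\theta)=\theta Z$ for $\theta\ge\beta$. Thus $\lambda=F/Z$ if $F/Z\ge\beta$, and $\lambda<\beta$ otherwise. In particular,

$$\psi_e=C_e\ \Longrightarrow\ \Phi_e=\max\{\beta,\lambda\}\,C_e=\max\{\beta,F/Z\}\,C_e. \tag{6}$$

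### 4.2 Main properties

We first establish two facts about the floors.

**Lemma 4.** *Some maximum flow $f$ satisfies $f_\sigma=g(\sigma)$ for all source bundles and all sink bundles $\sigma$. This flow satisfies $f_e\le\psi_e$ for every $e$. In particular, $\psi_e=C_e$ for every bundle in a minimum cut.*

*Proof.* Open the source bundles in order, and after each opening augment to a maximum flow along shortest augmenting paths. Such paths never return to $s$, so the flow on a source bundle never decreases. By path decomposition, the first $j$ source bundles never carry more than $r_j$ in total. The final flow $f'$ therefore agrees with $g$ on the source bundles. Symmetrically, some maximum flow $f''$ agrees with $g$ on the sink bundles.

Let the node set $X$ define a minimum cut. Both flows saturate the bundles leaving $X$ and vanish on those entering $X$. Use $f'$ inside $X$, use $f''$ outside $X$, and use their common values on the other bundles. This gives the required flow $f$.

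In a path decomposition of $f$, every path through $e$ uses a member of $A(e)$. Hence $f_e\le\sum_{\sigma\in A(e)}g(\sigma)$, and so $f_e\le\psi_e$. The last claim holds because $f$ saturates every minimum cut. ∎

Now vary the capacity of one bundle $e^*$ and fix all the others. Each prefix value, on either side, is a minimum of finitely many affine functions of $C_{e^*}$ with slope $0$ or $1$. We can thus divide $(0,\infty)$ into finitely many intervals on which all prefix values are affine. We call these intervals *pieces*. Adjacent pieces share an endpoint.

**Lemma 5.** *On each piece, the following hold.*

*(a) Either $g$ is constant, or $\psi_{e^*}=C_{e^*}$ throughout the piece.*

*(b) If $F$ has slope $1$, then every coordinate of $g$ is nondecreasing.*

*Proof.* We treat the source side. The argument for the sink side is obtained by reversing all edges.

Fix an interior point of the piece, and let $X_j$ define a minimum cut of the $j$-th prefix network at that point. The capacity of this cut is affine in $C_{e^*}$, is at least $r_j$, and equals $r_j$ at an interior point. So it equals $r_j$ on the whole piece. In particular, $r_j$ has slope $1$ exactly when $e^*$ is present in the $j$-th prefix network and leaves $X_j$.

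(a) If $g$ is not constant, some prefix value, say $r_j$, has slope $1$. At any point of the piece, decompose the flow $f$ of Lemma 4 into paths, and keep the paths that start with $\sigma_1,\dots,\sigma_j$. They form a flow of value $r_j$ in the $j$-th prefix network, so they saturate $e^*$. Hence $C_{e^*}=f_{e^*}\le\psi_{e^*}\le C_{e^*}$.

(b) We may choose the sets so that $X_1\subseteq\dots\subseteq X_n$. To see this, let $\kappa_j$ be the cut function of the $j$-th prefix network, and let $X'$ minimize $\kappa_{j+1}$. The difference $\kappa_{j+1}-\kappa_j$ is nonincreasing under inclusion, and $\kappa_j$ is submodular. Therefore

$$\kappa_{j+1}(X_j\cup X')-\kappa_{j+1}(X')\le\kappa_j(X_j\cup X')-\kappa_j(X')\le\kappa_j(X_j)-\kappa_j(X_j\cap X')\le0,$$

and we may take $X_{j+1}=X_j\cup X'$.

Since $F=r_n$ has slope $1$, the head of $e^*$ lies outside $X_n$, and hence outside every $X_j$. If $r_j$ has slope $1$, then the tail of $e^*$ lies in $X_j\subseteq X_{j+1}$, so $r_{j+1}$ also has slope $1$. The slopes of $r_0,\dots,r_n$ are thus nondecreasing, which proves (b). ∎

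**Theorem 2.** *The floor mechanism is DSIC, SIR, SP, MP and CM on all networks, and it can be computed in polynomial time. For $L\geq2$ and $\Delta\geq1$, it is $1/(D(L,\Delta)+1)$-stable on every network in $\mathcal N(L,\Delta)$.*

*Proof.*

**DSIC, SIR, SP & MP:** We verify the hypotheses of Lemma 1. Every $\Phi_e$ is positive because $\lambda>0$. By Lemma 4, $\Phi_e\ge\beta C_e$ on every minimum cut. It remains to show that $\Phi_{e^*}$ is nondecreasing on each piece. Lemma 5(a) leaves two cases.

If $\psi_{e^*}=C_{e^*}$ throughout the piece, then (6) gives $\Phi_{e^*}=\max\{\beta C_{e^*},\,F\,C_{e^*}/Z\}$. This is nondecreasing because both $F$ and $C_{e^*}/Z$ are.

If $g$ is constant, then $F$ and the other floors are constant, while $\psi_{e^*}$ is nondecreasing. Compare two points of the piece. If $\lambda$ is at least as large at the second point, then so is $\Phi_{e^*}$. If $\lambda$ is smaller at the second point, then no other bundle gains, so $e^*$ does not lose by efficiency.

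**Stability:** Lemma 1 also gives $1/(K+1)$-stability, so it suffices to show that $K\le D(L,\Delta)$.

A path from a source bundle to an early bundle has at most $\lceil\ell/2\rceil$ bundles. All of them except the first join inner nodes. Thus a source bundle belongs to $A(e)$ for at most $\sum_{j<\lceil\ell/2\rceil}\Delta^j$ bundles $e$.

A late bundle is either a sink bundle or the last bundle of a path from $s$ with more than $\lceil\ell/2\rceil$ bundles. In both cases it is not a source bundle, and every path from it to $t$ has at most $\lfloor\ell/2\rfloor$ bundles. Thus a sink bundle belongs to $A(e)$ for at most $\sum_{j<\lfloor\ell/2\rfloor}\Delta^j$ bundles $e$. Adding the two counts gives $K\le D(\ell,\Delta)\le D(L,\Delta)$.

**CM:** Raising an $s$-$t$ edge affects no other player. Suppose that an edge of $e^*$ is raised by $\delta$ and that $F$ rises by $\delta$. By subdividing the increase, we may assume that it takes place within one piece. We mark the new values with primes.

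The bundle $e^*$ lies in a minimum cut before and after the increase, so $\psi_{e^*}=C_{e^*}$ and $\psi'_{e^*}=C_{e^*}+\delta$. By Lemma 5(b), $g'\ge g$, and on each side the total increase of $g$ is $\delta$. Hence no floor decreases, and

$$\sum_{e\ne e^*}(\psi'_e-\psi_e)\le K\delta .$$

We evaluate the new function $H'$ at the old value $\lambda$. If $\lambda\le\beta$, then

$$H'(\lambda)-H(\lambda)\le\beta K\delta+\beta\delta=\delta .$$

If $\lambda>\beta$, then $\lambda=F/Z\le1$, and $H'(\lambda)-H(\lambda)=\lambda\delta\le\delta$. In both cases $H'(\lambda)\le F+\delta=F'$, so $\lambda'\ge\lambda$ by (5).

It follows that no bundle $e\ne e^*$ loses. By (6), each other edge $j$ of $e^*$ receives $\max\{\beta,\lambda\}c_j$, so it does not lose either.

**Computation:** The vector $g$ requires $O(|V|)$ max-flow computations. The sets $A(e)$ require reachability and longest paths in an acyclic graph. The value $\lambda$ is found by sorting the breakpoints $\beta\psi_e/C_e$ of $H$. ∎

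**Remark 1.** On networks of depth two, the load is $K=2$, so the floor mechanism is $1/3$-stable regardless of size. This includes the networks of Example 1. By Corollary 1, three is therefore the smallest depth at which the five properties rule out a constant guarantee.

## 5 Conclusion

We determined how far the stability of a mechanism with the five properties of Huang et al. (2025) can be improved. On networks of depth at most $L\ge3$ and degree at most $\Delta\geq1$, the optimal guarantee lies between $1/(D+1)$ and $1/D$. The limit is imposed by efficiency and CM alone. Once CM is required, the other four properties and polynomial running time together add at most one to the optimal value of $1/\alpha$.

Three questions remain. First, we have not closed the gap between $D$ and $D+1$. Second, our bounds are nearly exact in depth and degree, but not in the number of nodes. At depth three, Theorem 2 and Corollary 1 place the optimal guarantee between $1/|V|$ and $O(|V|^{-1/3})$. Third, the lower bound uses parallel edges. These are built into the definitions of SP and MP, but it would be interesting to know the optimal guarantee when they are excluded.
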